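# The universal strong law for kernel regression: an exact entropy criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the response distributions for which the Nadaraya–Watson estimate converges almost surely, at almost every point, whatever the design. This answers the question of minimal assumptions raised by Kozek, Leslie and Schuster (1998). For the window, Epanechnikov and Gaussian kernels and bandwidth $n^{-\gamma}$, $0<\gamma<1/d$, an integrable response $Y$ has this property if and only if $\lfloor\log_2^+|Y|\rfloor$ has finite Shannon entropy under the size-biased law of $|Y|$. For compactly supported kernels and dyadic histograms, a weighted entropy gives the exact criterion for slower bandwidths too. We deduce the weakest sufficient moment condition for each bandwidth, and we prove an exact criterion of the same form for almost sure rates.

## 1 Introduction

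Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. pairs in $\mathbb R^d\times\mathbb R$ with $\mathbb E|Y|<\infty$, and let $\mu$ be the law of $X$. The classical way to learn the regression function $m(x)=\mathbb E[Y\mid X=x]$ is to average nearby responses:
$$
m_n(x)=\frac{\sum_{i\le n}Y_iK_n(x,X_i)}{\sum_{i\le n}K_n(x,X_i)},\qquad \frac00=0 .
$$
The choice $K_n(x,z)=K((x-z)/h_n)$, with kernel $K$ and bandwidth $h_n$, gives the estimate of Nadaraya (1964) and Watson (1964). We call any conditional law of $X$ given $Y$ a *design*. We say that $Y$ obeys the *universal strong law* if, for every design,
$$
m_n(x)\to m(x)\quad\text{almost surely, for $\mu$-almost every }x. \tag{1}
$$

When $X$ is constant, (1) is Kolmogorov's strong law, and integrability is all that is needed. For arbitrary designs, integrability gives convergence in probability, and (1) holds for bounded responses (Devroye, 1981; Greblicki et al., 1984). Zhao and Fang (1985) replaced boundedness by a moment of order greater than one. Kozek et al. (1998) raised the question of the minimal assumptions for (1). They obtained it under conditions that either strengthen integrability or restrict $\mu$.

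Integrability is known to suffice for other procedures: truncated and modified estimates (Algoet and Györfi, 1999), recursive estimates (Walk, 2001) and nearest neighbours (Walk, 2008). See Györfi et al. (2002, Chapter 25) for an account, and Hansmann et al. (2019) for the separate problem of $L_2$ convergence. To our knowledge, no necessary and sufficient condition on $Y$ has been given for the estimate $m_n$ itself.

We give such a condition. Logarithms are in base 2 throughout. For an integrable $Z\ge0$ and an integer $a\ge1$, put
$$
e_a(Z)=\mathbb E\big[Z\,\mathbf 1\{2^a\le Z<2^{a+1}\}\big],\qquad \gamma_a=\log\frac{h_{2^a}}{h_{2^{a+1}}} .
$$
Thus $\gamma_a$ is the local decay exponent of the bandwidth. Define
$$
\mathrm{Ent}_h(Z)=\sum_{a\ge1}\gamma_a\,e_a(Z)\log^+\frac1{e_a(Z)} , \tag{2}
$$
where terms with $e_a(Z)=0$ vanish. Under the assumptions on kernels and bandwidths stated below, our main result is that
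$$
Y\text{ obeys the universal strong law}\iff \mathrm{Ent}_h(|Y|)<\infty .
$$
For polynomial bandwidths, the criterion does not depend on the kernel, the exponent or the dimension. It is not equivalent to any moment condition, and the weakest moment condition implying it is $\mathbb E|Y|\log\log|Y|<\infty$. For $h_n=n^{-c/\log\log n}$ it holds for every integrable response. We also show that $\mathrm{Ent}_h(|Y|^p)$ governs the Marcinkiewicz–Zygmund rate of order $p\in(1,2)$.

The intuition for (2) is as follows. A response of size $2^a$ disturbs $m_n(x)$ only while the window at $x$ holds at most about $2^a$ observations. A design can keep this number constant as $n$ grows, so that each halving of the bandwidth exposes new points $x$ to the same response. The effect saturates once $n$ has grown by a factor $1/e_a$, which allows $\gamma_a\log(1/e_a)$ halvings. Entropies of this kind are familiar from the summation of weak-type inequalities (Stein and Weiss, 1969). We also use covering arguments in the manner of Devroye (1981) and the monotone blocking of Etemadi (1981).

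Section 2 proves a summability bound for the large responses. Section 3 derives sufficiency from it, and Section 4 proves necessity. Section 5 treats moments, bandwidths and rates. The Appendix contains two routine proofs and the proof of the result on rates.

## 2 Local sample sizes: a summability bound for large responses

### 2.1 Notation and preliminaries

Let $\ell(n)=\lfloor\log(1/h_n)\rfloor$. We treat two estimates together.

* **Kernel estimate.** Here $K_n(x,z)=K((x-z)/h_n)$, where $c_0H(|u|)\le K(u)\le H(|u|)$ for some $c_0>0$. The function $H:[0,\infty)\to[0,1]$ is nonincreasing, positive near $0$, and decays faster than every power. We put $H_n(x,z)=H(|x-z|/h_n)$.
* **Dyadic histogram.** Here $K_n(x,z)=H_n(x,z)$ is the indicator that $x$ and $z$ lie in the same half-open dyadic cube of side $2^{-\ell(n)}$, and $c_0=1$.

Throughout, $h_n$ is nonincreasing and tends to $0$, and there are constants $\gamma<1/d$ and $\Lambda\ge1$ such that
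$$
0<\gamma_a\le\gamma,\qquad \Lambda^{-1}\le\gamma_{a'}/\gamma_a\le\Lambda\quad(1\le a\le a'\le2a). \tag{3}
$$
It is enough that these conditions hold eventually, since changing finitely many $h_n$ does not affect (1).

Let $\varphi$ be the piecewise linear function on $[1,\infty)$ with $\varphi(a)=\log(1/h_{2^a})$ at integers. Its slope at $t$ is $\gamma_{\lfloor t\rfloor}<1$. For $2\le n\le n'$,
$$
|\log(1/h_n)-\varphi(\log n)|\le1,\qquad h_{n'}\ge\tfrac14(n/n')^\gamma h_n . \tag{4}
$$
Both estimates have the following two properties.

* **(H1)** $H_n(x,z)$ is nonincreasing in $n$, and $H_n(x,z)\le C_\kappa(1+|x-z|/h_n)^{-\kappa}$ for every $\kappa>0$.
* **(H2)** There are $b,r>0$ such that $H_n(x,z)\ge b$ whenever $x$ and $z$ share a dyadic cube of side at most $rh_n$.

We write $B(x,\rho)$ for closed balls, and $c,C$ for positive constants that do not depend on the running points and indices. The *local sample size* at $x$ is
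$$
A_n(x)=n\int H_n(x,z)\,\mu(dz).
$$
Set $\beta=(1-\gamma d)/2$. The following standard facts are proved in the Appendix.

**Lemma 1.** *Let $f\in L^1(\mu)$. For $\mu$-almost every $x$:*

1. *$A_n(x)\ge n^\beta$ for all large $n$;*
2. *$n\int|f(z)-f(x)|H_n(x,z)\,\mu(dz)=o(A_n(x))$;*
3. *for each bounded measurable $V$, the sum $\sum_{i\le n}V(Y_i)K_n(x,X_i)$ differs from its mean by $o(A_n(x))$ almost surely.*

We group times by their local sample size. For $a\ge1$, let
$$
I_a(x)=\{n\le2^{2a/\beta}:\ 2^a\le A_n(x)<2^{a+1}\}.
$$
All elements of $I_a(x)$ are at least $2^a$. By Lemma 1, for almost every $x$, each large $n$ lies in some $I_a(x)$, and $a\to\infty$ with $n$. Let $T_a(x)$ consist of the smallest element of each nonempty set $I_a(x)\cap[2^j,2^{j+1})$, $j\ge1$.

If $n\in I_a(x)$ and $Q\ni x$ is a dyadic cube of side at most $rh_n$, then (H2) gives
$$
n\,\mu(Q)\le2^{a+1}/b. \tag{5}
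$$

### 2.2 The summability bound

The next lemma says that, outside a small set, the local sample size cannot be of order $2^a$ long after it was of that order at a nearby point. The bound on the exceptional set does not depend on $a$, which is essential for an exact criterion.

**Lemma 2 (Late returns).** *Let $a,w\ge1$ be integers and let $R\ge1$. There is a Borel set $E$ with $\mu(E)\le CR^d2^{-(1-\gamma d)w}$ such that*
$$
n\in I_a(x),\quad n'\in I_a(x'),\quad |x-x'|\le2Rh_n,\quad x'\notin E\quad\Longrightarrow\quad n'<2^wn .
$$

*Proof.* If $n\in I_a(x)$, then (H1) gives
$$
2^a/n\le C\sum_{s\ge0}2^{-s(d+2)}\mu\big(B(x,2^sh_n)\big).
$$
Hence, for a small constant $c$, some integer $s\ge0$ satisfies
$$
\mu\big(B(x,2^sh_n)\big)\ge c\,2^{s(d+1)}\,2^a/n . \tag{6}
$$

Fix $s$ and consider all pairs $(x,n)$ with $n\in I_a(x)$ that satisfy (6). Going through $n$ in increasing order, select pairs for as long as their balls can be kept disjoint from those already selected. The masses of the balls are bounded below, so this gives a finite family $(x_i,n_i)$. By disjointness,
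$$
\sum_i2^a/n_i\le C2^{-s(d+1)}. \tag{7}
$$
By maximality, each pair $(x,n)$ under consideration has an $i$ with $n_i\le n$ and $|x-x_i|\le2^{s+1}h_{n_i}$.

Let $E_{s,i,k}$ be the set of $x'\in B(x_i,2^{s+2}Rh_{n_i})$ for which $I_a(x')$ meets $[2^kn_i,2^{k+1}n_i)$. By (4), we can choose a dyadic side of order $2^{-\gamma k}h_{n_i}$ that is at most $rh_{n'}$ for every $n'$ in this interval. The ball meets at most $C(2^sR2^{\gamma k})^d$ cubes of that side. By (5), each cube that meets $E_{s,i,k}$ has mass at most $C2^{a-k}/n_i$. Thus
$$
\mu(E_{s,i,k})\le CR^d\,2^{sd}\,2^{-(1-\gamma d)k}\,2^a/n_i .
$$
Let $E$ be the union of these sets over all $s$, all $i$ and all $k\ge w$. The bound on $\mu(E)$ follows from (7).

Finally, take $x,n,x',n'$ as in the statement, and take the $s$ and $i$ attached to $(x,n)$. Then $x'\in B(x_i,2^{s+2}Rh_{n_i})$. Since $x'\notin E$, we get $n'<2^wn_i\le2^wn$. ∎

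For $\alpha\in(0,1]$, let $\Phi_\alpha(t)=\min(t^{1-\alpha},t^{1+\alpha})$. In particular, $\Phi_1(t)=\min(1,t^2)$.

**Theorem 1 (Summability bound).** *Let $Z\ge0$ be integrable with $\mathrm{Ent}_h(Z)<\infty$, and let its joint law with $X$ be arbitrary. Fix $\alpha\in(0,1]$ and put*
$$
D_a(x)=\sum_{n\in T_a(x)}n\,\mathbb E\,\Phi_\alpha\Big(2^{-a}Z\sqrt{H_n(x,X)}\Big).
$$
*Then $\sum_aD_a(x)<\infty$ for $\mu$-almost every $x$.*

*Proof.* **Smoothing.** Write $e_i=e_i(Z)$ and $\lambda=\alpha/(2d+2)$, and set
$$
f_a=2^{-\lambda a}+\sum_{i\ge1}2^{-\lambda|a-i|}e_i,\qquad L_a=\log^+(1/f_a).
$$
We have $L_a\le\lambda a$, and $L_a\le\lambda|a-i|+\log^+(1/e_i)$ whenever $e_i>0$. Iterating (3) gives $\gamma_a\le C\gamma_i(1+|a-i|)^C$. Applying these bounds to each term of $f_a$ yields
$$
\sum_af_a(1+\gamma_aL_a)\le C\big(1+\mathbb EZ+\mathrm{Ent}_h(Z)\big)<\infty. \tag{8}
$$
Splitting according to the dyadic size of $Z$ gives the first inequality below. The second follows from the definition of $f_a$.
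$$
2^k\,\mathbb E\,\Phi_\alpha(2^{-k}Z)\le4f_k,\qquad f_{a+s(d+1)}\le2^{s/2}f_a . \tag{9}
$$

**Exceptional sets.** For each $a\ge1$ and $s\ge0$, apply Lemma 2 with $R=2^s$. Choose $w=w_{a,s}\le C(1+s+L_a)$ so that the exceptional set has mass at most $2^{-s}f_a$. Let $E_a$ be the union of these sets over $s$. Since $\mu(E_a)\le2f_a$, almost every $x$ belongs to only finitely many $E_a$.

**The influence of one location.** We claim that, for all $z\in\mathbb R^d$ and $s\ge0$,
$$
\int_{E_a^c}\sum_{n\in T_a(x)}n\,\mathbf 1\{|x-z|\le2^sh_n\}\,\mu(dx)\le C\,2^{a+sd}(1+s)(1+\gamma_aL_a). \tag{10}
$$
Let $n_*$ be the smallest time among all pairs $(x,n)$ that contribute. By Lemma 2, every contributing time lies in $[n_*,2^{w_{a,s}}n_*)$. Its logarithm also lies in $[a,2a/\beta]$, where the slope of $\varphi$ is at most $C\gamma_a$. By (4), the contributing times therefore have at most
$$
C(1+\gamma_aw_{a,s})\le C(1+s)(1+\gamma_aL_a)
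$$
different values of $\ell(n)$.

Fix one such value $\ell$. Take dyadic cubes whose side is of order $2^{-\ell}$ and at most $r2^{-\ell-1}$. Let $x$ lie in such a cube $Q$ with $\mu(Q)>0$. The times $n\in T_a(x)$ with $\ell(n)=\ell$ satisfy (5) and lie in distinct dyadic intervals, so their sum is at most $C2^a/\mu(Q)$. Thus $Q$ contributes at most $C2^a$ to the integral. At most $C2^{sd}$ of the cubes meet $B(z,2^{s-\ell})$. This proves (10).

**Summation.** The function $\Phi_\alpha$ is nondecreasing, and $\Phi_\alpha(Ct)\le C^2\Phi_\alpha(t)$ for $C\ge1$. So (H1) gives
$$
\Phi_\alpha\Big(2^{-a}Z\sqrt{H_n(x,X)}\Big)\le C\sum_{s\ge0}\Phi_\alpha\big(2^{-a-s(d+1)}Z\big)\,\mathbf 1\{|x-X|\le2^sh_n\}.
$$
Using Fubini's theorem, (10) with $z=X$, and (9), we obtain
$$
\int_{E_a^c}D_a\,d\mu\le C(1+\gamma_aL_a)\sum_{s\ge0}(1+s)2^{-s}f_{a+s(d+1)}\le Cf_a(1+\gamma_aL_a).
$$
By (8), $\sum_aD_a\mathbf 1_{E_a^c}$ is finite almost everywhere. At almost every $x$ it differs from $\sum_aD_a$ in finitely many terms, each of which is finite. ∎

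## 3 The strong law under finite entropy

**Theorem 2 (Sufficiency).** *If $\mathbb E|Y|<\infty$ and $\mathrm{Ent}_h(|Y|)<\infty$, then $Y$ obeys the universal strong law.*

*Proof.* Fix an integer $M$. Let $m^M(x)=\mathbb E[Y\mathbf 1\{|Y|\le M\}\mid X=x]$ and $g_M(x)=\mathbb E[|Y|\mathbf 1\{|Y|>M\}\mid X=x]$. Take a point $x$ at which Lemma 1 holds for these two functions and Theorem 1 holds for $Z=|Y|$ and $\alpha=1$.

By Lemma 1, almost surely the denominator of $m_n(x)$ is eventually at least $c_0A_n(x)/2$. Apply the same lemma with $V(y)=y\mathbf 1\{|y|\le M\}-m^M(x)$. It shows that the estimate computed from the responses $Y_i\mathbf 1\{|Y_i|\le M\}$ converges almost surely to $m^M(x)$.

To control the remaining responses, define for $n\in T_a(x)$
$$
S_n=\sum_{i\le2n}U_i,\qquad U_i=2^{-a}|Y_i|\mathbf 1\{|Y_i|>M\}H_n(x,X_i).
$$
Truncate the $U_i$ at $1$ and use Chebyshev's inequality. For $0<\varepsilon\le1$,
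$$
\mathbb P(S_n>\mathbb ES_n+\varepsilon)\le2n\,\mathbb P(U_1>1)+\frac{2n}{\varepsilon^2}\mathbb E\big[U_1^2\mathbf 1\{U_1\le1\}\big]\le\frac{2n}{\varepsilon^2}\mathbb E\,\Phi_1(U_1).
$$
Since $H_n\le\sqrt{H_n}$, Theorem 1 shows that these probabilities are summable over $a$ and $n\in T_a(x)$. Lemma 1 gives $\mathbb ES_n\le4g_M(x)+o(1)$. Hence $\limsup S_n\le4g_M(x)$ almost surely.

Every large $n'$ belongs to some $I_a(x)$, and then $n\le n'<2n$ for some $n\in T_a(x)$. Because $K_{n'}\le H_n$, the responses with $|Y_i|>M$ contribute at most $2^aS_n$ in absolute value to the numerator of $m_{n'}(x)$. Its denominator is at least $c_02^{a-1}$. Therefore, almost surely,
$$
\limsup_n|m_n(x)-m(x)|\le(1+8/c_0)\,g_M(x).
$$
Finally, $g_M\downarrow0$ almost everywhere as $M\to\infty$. ∎

## 4 Necessity of the entropy condition

In this section we make one further assumption.

* **(N)** Either $H_n(x,z)=0$ whenever $|x-z|/h_n$ exceeds some constant, or $\gamma_-:=\inf_a\gamma_a>0$.

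The first case covers compactly supported kernels and histograms with every bandwidth satisfying (3). The second covers all our kernels with polynomial bandwidths.

We will use an elementary bound, obtained by separating the cases $e\ge a^{-4}$ and $e<a^{-4}$:
$$
e\log^+(1/e)\le4e\log a+Ca^{-2}\qquad(e\ge0,\ a\ge1). \tag{11}
$$

The next lemma constructs a measure $\nu$ to carry the small responses, and measures $\nu_a$ to carry the responses of size $2^a$.

**Lemma 3 (An unfavourable design).** *Assume (N). Let $(e_a)$ be nonnegative and summable, with $\sum_a\gamma_ae_a\log^+(1/e_a)=\infty$. Let $\varepsilon>0$ and $a_0\ge1$. There exist a set $\mathcal A$ of integers $a\ge a_0$ and probability measures $\nu$, $(\nu_a)_{a\in\mathcal A}$ on $[0,\infty)\times\{0\}^{d-1}$ with the following properties. The measure $\nu$ has no atoms, and all the $\nu_a$ are carried by a countable set $D$. For $\nu$-almost every $x$, there are integers $n_a\to\infty$ such that*
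$$
n_a\int H_{n_a}(x,z)\,\nu(dz)\le\varepsilon2^a\qquad(a\in\mathcal A), \tag{12}
$$
$$
\sum_{a\in\mathcal A}n_a2^{-a}e_a\,\nu_a\{z:H_{n_a}(x,z)\ge b\}=\infty. \tag{13}
$$

*Proof.* We identify the first coordinate axis with $\mathbb R$. Fix an integer $v\ge1$ with $2^{3-v}\le\varepsilon$, and a power of two $\delta\le r/4$. Let $S\ge3$ be large enough that $\theta:=2^{1-S/\Lambda}\le1/4$. A further lower bound on $S$ is imposed in the proof of (12).

**Blocks.** Start from an integer $t_0\ge\max(a_0,v+1)$. Let $t_{i+1}$ be the least integer with $\varphi(t_{i+1})\ge\varphi(t_i)+S$. Then $t_{i+1}-t_i\ge S$ and $\varphi(t_{i+1})-\varphi(t_i)\le S+1$.

The given series diverges over the even blocks $[t_i,t_{i+1})$ or over the odd ones. After discarding $t_0$ and renumbering if necessary, it diverges over
$$
\mathcal A=\bigcup_{g\ge1}\mathcal A_g,\qquad\mathcal A_g=[t_{2g},t_{2g+1})\cap\mathbb N .
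$$
Put $\Delta_g=t_{2g+2}-t_{2g}$ and $q_g=2^{-\Delta_g}\le1/4$.

**A random binary sequence.** Let $k_1,k_2,\dots$ be independent, with $\mathbb P(k_g=k)=(1-q_g)q_g^k$ for $k\ge0$. Let $\omega=(\omega_j)_{j\ge1}$ consist of $k_1$ zeros, a one, $k_2$ zeros, a one, and so on. Let $2^{-u_j}$ be the probability of the prefix $(\omega_1,\dots,\omega_{j-1})$, and let $g_j=1+\omega_1+\dots+\omega_{j-1}$. Define
$$
\rho_j=2^{-\lceil\varphi(t_{2g_j+1}+u_j)\rceil},\qquad\xi(\omega)=\delta\sum_j\omega_j\rho_j .
$$
Let $z_g(\omega)$ be the sum of the first $g-1$ nonzero terms of $\xi(\omega)$.

Consider the event $\Omega=\{u_j\le t_{2g_j}\text{ for all }j\}$. If $2^{-W_g}$ is the probability of the prefix ending at the $g$-th one, then
$$
\mathbb E\,2^{W_g/2}=\prod_{i\le g}\sum_k\mathbb P(k_i=k)^{1/2}\le2^g .
$$
We have $u_j\le W_{g_j}$ and $t_{2g}\ge2Sg$. Markov's inequality gives $\mathbb P(\Omega^c)\le\sum_g2^{g-Sg}<1/2$.

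Let $\nu$ be the law of $\xi$ conditionally on $\Omega$. For $a\in\mathcal A_g$, let $\nu_a$ be the unconditional law of $z_g$. The variables $z_g$ take countably many values, which form the set $D$.

**Separation.** For either value of $\omega_j$, we have $t_{2g_{j+1}}+u_{j+1}\ge t_{2g_j+2}+u_j$. On $\Omega$, shifting the interval $[t_{2g_j+1},t_{2g_j+2}]$ by $u_j$ reduces the slope of $\varphi$ by a factor of at most $\Lambda$, by (3). So $\varphi$ increases by at least $S/\Lambda$ over the shifted interval. It follows that, on $\Omega$,
$$
\rho_{j+1}\le2^{-\varphi(t_{2g_{j+1}}+u_{j+1})}\le\theta\rho_j . \tag{14}
$$
Hence two sequences of $\Omega$ that first differ at position $j$ have images at distance at least $\delta\rho_j/2$. In particular, $\xi$ is injective on $\Omega$.

Fix $\omega\in\Omega$, $x=\xi(\omega)$ and $a\in\mathcal A_g$. Let $J$ be the position of the $g$-th one, and set
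$$
n_a=\big\lceil2^{a-v+u_J}\big\rceil .
$$
Then $t_{2g}+u_J-v\le\log n_a\le t_{2g+1}+u_J$. By (4) and (14),
$$
h_{n_a}\ge\rho_J/2,\qquad h_{n_a}\le2^{v+1}\theta^i\rho_{J-i}\quad(1\le i<J). \tag{15}
$$

**Proof of (12).** The sequences that agree with $\omega$ before position $J$ have probability $2^{-u_J}$. The sequences of $\Omega$ that first differ from $\omega$ at position $J-i$ have probability at most $2^{-u_{J-i}}$. By (15), their images are at distance at least $\delta2^{-v-2}\theta^{-i}h_{n_a}$ from $x$.

In the first case of (N), these images have weight zero once $S$ is large. In the second case $\Delta_{g'}\le4S/\gamma_-$ for all $g'$, so $2^{-u_{J-i}}\le2^{4Si/\gamma_-}2^{-u_J}$. By (H1) with $\kappa=5\Lambda/\gamma_-$, their total contribution is at most
$$
2^{-u_J}\,C_\kappa(2^{v+2}/\delta)^\kappa\sum_{i\ge1}2^{(\kappa-S/\gamma_-)i}.
$$
This is at most $2^{-u_J}$ once $S$ is large. In both cases the choice of $S$ does not depend on $\omega$ or $a$.

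Conditioning on $\Omega$ costs a factor of at most $2$. The left side of (12) is therefore at most $4n_a2^{-u_J}\le2^{a-v+3}\le\varepsilon2^a$.

**Proof of (13).** The $\rho_j$ are powers of two. By (14), $z_g(\omega)$ is a multiple of $2\delta\rho_J$, and $0\le x-z_g(\omega)<2\delta\rho_J$. By (15), $2\delta\rho_J\le rh_{n_a}$. So (H2) gives $H_{n_a}(x,z_g(\omega))\ge b$.

The prefix that determines $z_g(\omega)$ has probability $2^{-u_J}q_g^{-k_g}$. Writing $s_g=\sum_{a\in\mathcal A_g}e_a$, we find that the series in (13) is at least
$$
2^{-v}\sum_gs_g\,q_g^{-k_g}. \tag{16}
$$
Each $k\ge0$ with $s_gq_g^{-k}\le1$ contributes $(1-q_g)s_g$ to $\mathbb E\min(1,s_gq_g^{-k_g})$. Hence
$$
\mathbb E\min\big(1,s_gq_g^{-k_g}\big)\ge\frac{s_g\log^+(1/s_g)}{2\Delta_g}. \tag{17}
$$

We check that the right side of (17) is not summable. For $a\in\mathcal A_g$, at least $\min(\Delta_g,a/2)$ integers $a'\in[t_{2g},t_{2g+2})$ lie in $[a/2,2a]$. Each has $\gamma_{a'}\ge\gamma_a/\Lambda$, and these $\gamma_{a'}$ sum to at most $2S+2$. Thus $\gamma_a\le C(1/\Delta_g+1/a)$, with $C$ depending on $S$. A distribution on at most $\Delta_g$ points has entropy at most $\log\Delta_g$, so
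$$
\sum_{a\in\mathcal A_g}e_a\log^+(1/e_a)\le s_g\log^+(1/s_g)+s_g\log\Delta_g .
$$
Consequently,
$$
\infty=\sum_{a\in\mathcal A}\gamma_ae_a\log^+\frac1{e_a}\le C\sum_g\frac{s_g\log^+(1/s_g)}{\Delta_g}+C\sum_gs_g+C\sum_a\frac{e_a\log^+(1/e_a)}a .
$$
The second sum on the right is finite, and so is the third by (11). The first must therefore diverge. Independent $[0,1]$-valued variables whose means are not summable have an infinite sum almost surely. So (16) diverges almost surely, which proves (13).

Since $\sum_gs_g<\infty$, almost every $\omega$ then has $k_g\ge1$ infinitely often. Each such sequence has probability zero, so the law of $\omega$ has no atoms. As $\xi$ is injective on $\Omega$, neither has $\nu$. ∎

We also need the following form of the Borel–Cantelli lemma, proved in the Appendix.

**Lemma 4.** *Let $W_1,W_2,\dots$ be i.i.d., and let $\Gamma_a$ be disjoint measurable sets with $\sum_an_a\mathbb P(W_1\in\Gamma_a)=\infty$. Almost surely, for infinitely many $a$, some $W_i$ with $i\le n_a$ lies in $\Gamma_a$.*

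**Theorem 3 (Necessity).** *Assume (N). Let $\mathbb E|Y|<\infty$ and $\mathrm{Ent}_h(|Y|)=\infty$. For every $\eta\in(0,1)$ there is a design, supported on a line, such that for all $x$ in a set of $\mu$-measure at least $1-\eta$,*
$$
\limsup_nm_n(x)\ge m(x)+1\quad\text{almost surely}.
$$

*Proof.* The function $e\mapsto e\log^+(1/e)$ is subadditive, so $\mathrm{Ent}_h(Y^+)$ or $\mathrm{Ent}_h(Y^-)$ is infinite. We treat the first case. In the second we replace $Y$ by $-Y$, and the conclusion is to be read for $-Y$, that is, $\liminf_n m_n(x)\le m(x)-1$.

Choose $y_0>0$ with $\mathbb P(|Y|\le y_0)\ge1-\eta$. Apply Lemma 3 to $e_a=e_a(Y^+)$, with $2^{a_0}\ge2(y_0+1)$ and $\varepsilon=c_0b/(16y_0+8)$. Given $Y$, draw $X$ as follows:

* from $\nu$, if $|Y|\le y_0$;
* from $\nu_a$, if $2^a\le Y<2^{a+1}$ with $a\in\mathcal A$;
* as the point $x_\dagger=(-1,0,\dots,0)$ otherwise.

Then $\mu\ge(1-\eta)\nu$. Since $\nu$ gives no mass to $D\cup\{x_\dagger\}$, we have $m(x)\le y_0$ for $\nu$-almost every $x$. Fix such an $x$ at which (12) and (13) hold. We split
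$$
\Sigma_a=\sum_{i\le n_a}(Y_i-y_0-1)K_{n_a}(x,X_i)
$$
according to the three types of observation.

The total kernel weight of the first type has mean and variance at most $\varepsilon2^a$, by (12). By Chebyshev's inequality and Borel–Cantelli, it is almost surely at most $2\varepsilon2^a$ for all large $a$. This type then contributes at least $-c_0b\,2^{a-2}$.

Every term of the second type is nonnegative. We have $\mathbb P(2^a\le Y<2^{a+1})\ge2^{-a-1}e_a$. By (13), Lemma 4 applies to the sets
$$
\Gamma_a=\{(z,y):2^a\le y<2^{a+1},\ H_{n_a}(x,z)\ge b\}.
$$
Almost surely, for infinitely many $a$, one term is therefore at least $c_0b\,2^{a-1}$.

The third type contributes $o(1)$ almost surely. Indeed, $\sum_{i\le n}|Y_i|=O(n)$ almost surely, and $nH_n(x,x_\dagger)\to0$ in both cases of (N).

Thus almost surely $\Sigma_a>0$ for infinitely many $a$. For these $a$ we have $m_{n_a}(x)>y_0+1\ge m(x)+1$. ∎

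## 5 Moments, bandwidths and rates

### 5.1 Polynomial bandwidths

For $h_n=cn^{-\gamma}$, every $\gamma_a$ equals $\gamma$. Theorems 2 and 3 then take the following form.

**Corollary 1.** *Let $h_n=cn^{-\gamma}$ with $0<\gamma<1/d$. For every estimate of Section 2.1, an integrable $Y$ obeys the universal strong law if and only if*
$$
\sum_ae_a(|Y|)\log^+\frac1{e_a(|Y|)}<\infty .
$$

For example, let $Y\ge0$ have density proportional to $y^{-2}(\log y)^{-1}(\log\log y)^{-\tau}$ for large $y$. Then $e_a(Y)$ is of order $a^{-1}(\log a)^{-\tau}$. So $Y$ is integrable exactly when $\tau>1$, and it obeys the universal strong law exactly when $\tau>2$. None of these laws has a finite moment of order greater than one.

No moment beyond the first is necessary. Given $\psi\uparrow\infty$, choose $a_1<a_2<\cdots$ with $\psi(2^{a_i})\ge2^i$. Let $Y=2^{a_i}$ with probability $2^{-i-a_i}$, and let $Y=0$ otherwise. Then the entropy is finite, although $\mathbb E\,Y\psi(Y)=\infty$.

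### 5.2 The weakest sufficient moment

**Corollary 2.** *Let $\psi\ge1$ be nondecreasing. If $\gamma_a\log a=O(\psi(2^a))$, then every $Y$ with $\mathbb E|Y|\psi(|Y|)<\infty$ obeys the universal strong law. Under (N), the converse holds.*

*Proof.* The first claim follows from (11) and Theorem 2.

If the growth condition fails, choose integers $a_i$ with $a_{i+1}\ge2a_i$ and $\gamma_{a_i}\log a_i\ge2^i\psi(2^{a_i})$. Put $w_i=2^{-i}/\psi(2^{a_i})$. Define $(e_a)$ by spreading $w_i$ evenly over the integers of $(a_i/2,a_i]$, with $e_a=0$ elsewhere. Let $Y=2^a$ with probability $2^{-a}e_a$, and let $Y=0$ otherwise.

Then $\mathbb E\,Y\psi(Y)\le1$. On the $i$-th block we have $e_a\le1/a_i$. Hence $\mathrm{Ent}_h(Y)\ge\Lambda^{-1}\sum_iw_i\gamma_{a_i}\log a_i=\infty$, and Theorem 3 applies. ∎

Take $\psi=1$. For compactly supported kernels and dyadic histograms, integrability suffices if and only if $\gamma_a=O(1/\log a)$. Table 1 gives examples, with $\log\log y$ read as $\log\log\max(y,4)$.

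| Bandwidth $h_n$ | Order of $\gamma_a$ | Weakest sufficient moment |
|---|---|---|
| $n^{-\gamma}(\log n)^\tau$, $0<\gamma<1/d$ | $1$ | $\mathbb E\lvert Y\rvert\log\log\lvert Y\rvert$ |
| $n^{-c/(\log\log n)^\tau}$, $0<\tau<1$ | $(\log a)^{-\tau}$ | $\mathbb E\lvert Y\rvert(\log\log\lvert Y\rvert)^{1-\tau}$ |
| $n^{-c/\log\log n}$ | $1/\log a$ | $\mathbb E\lvert Y\rvert$ |
| $1/\log n$ | $1/a$ | $\mathbb E\lvert Y\rvert$ |

*Table 1. Each moment is sufficient for all the estimates considered. Optimality in the second row is proved for compactly supported kernels and histograms.*

### 5.3 Almost sure rates

Without smoothness of $m$, no rate can be expected for the bias, but the noise term has one. Let $\widetilde m_n$ be the estimate computed from the noiseless responses $m(X_i)$, and let $N_n(x)=\sum_{i\le n}K_n(x,X_i)$. The next result, proved in the Appendix, is the conditional form of the Marcinkiewicz–Zygmund law.

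**Theorem 4 (Rates).** *Let $K_n=H_n$, $1<p<2$ and $\mathbb E|Y|^p<\infty$. If $\mathrm{Ent}_h(|Y|^p)<\infty$, then for every design and $\mu$-almost every $x$,*
$$
m_n(x)-\widetilde m_n(x)=o\big(N_n(x)^{1/p-1}\big)\quad\text{almost surely}. \tag{18}
$$
*Under (N), the converse holds.*

## 6 Conclusion

The universal strong law for kernel and dyadic histogram regression is decided by one series. That series measures how the mean of $|Y|$ is spread over orders of magnitude, weighted by the speed at which the bandwidth shrinks. It also determines the optimal moment conditions, the bandwidths for which a first moment is enough, and the validity of the Marcinkiewicz–Zygmund rates.

Two regimes are not characterized here. For kernels of unbounded support with $\inf_a\gamma_a=0$, we prove sufficiency only. Bandwidths for which $nh_n^d$ grows more slowly than every power of $n$ fall outside (3). It would also be interesting to find the criterion at $p=2$, where (18) should give way to a law of the iterated logarithm.

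## A Appendix

### A.1 Proof of Lemma 1

(1) Inside a dyadic unit cube, the dyadic cubes of side $2^{-k}$ and mass below $2^{-kd}/k^2$ have total mass at most $1/k^2$. Almost every $x$ therefore lies in finitely many of them. By (H2), for large $n$,
$$
A_n(x)\ge c\,nh_n^d/\log^2(1/h_n). \tag{19}
$$
The claim follows from (4).

(2) For histograms, apply the martingale convergence theorem to $|f-t|$ for rational $t$.

For kernels, the restriction of $H_n(x,\cdot)$ to $B(x,\varepsilon)$ is a mixture of indicators of open or closed balls centred at $x$, with radii at most $\varepsilon$. By the Lebesgue–Besicovitch theorem, for almost every $x$ the $\mu$-averages of $|f-f(x)|$ over these balls tend to zero uniformly as $\varepsilon\to0$. For fixed $\varepsilon$, the complement of $B(x,\varepsilon)$ contributes $O(nh_n^{d+1})$ by (H1). This is $o(A_n(x))$ by (19).

(3) The summands are bounded, and their total variance is $O(A_n(x))$. Bernstein's inequality bounds the probability of a deviation $\varepsilon A_n(x)$ by $2\exp(-c_\varepsilon A_n(x))$. This is summable by part 1. ∎

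### A.2 Proof of Lemma 4

Let $p_a=\mathbb P(W_1\in\Gamma_a)$, and let $F_a$ be the event that some $W_i$ with $i\le n_a$ lies in $\Gamma_a$. Then $\mathbb P(F_a)\ge\frac12\min(1,n_ap_a)$, so $\sum_a\mathbb P(F_a)=\infty$.

Since $1-p_a-p_{a'}\le(1-p_a)(1-p_{a'})$, the events $F_a^c$ are pairwise nonpositively correlated, and hence so are the $F_a$. Each partial sum of their indicators therefore has variance at most its mean. By Chebyshev's inequality, the full sum is infinite almost surely. ∎

### A.3 Proof of Theorem 4

By Lemma 1, $N_n(x)/A_n(x)\to1$ almost surely for almost every $x$. So (18) is equivalent to
$$
A_n(x)^{-1/p}\sum_{i\le n}\big(Y_i-m(X_i)\big)H_n(x,X_i)\to0\quad\text{almost surely}. \tag{20}
$$

**Sufficiency.** We use the inequality of Wichura (1969): for a finite array $(U_{ij})$ of independent centred variables,
$$
\mathbb E\max_{k,l}\Big(\sum_{i\le k,\,j\le l}U_{ij}\Big)^2\le16\sum_{i,j}\mathbb EU_{ij}^2 .
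$$
Fix $x$ and $n\in T_a(x)$, and set $V_i=2^{-a/p}|Y_i|\sqrt{H_n(x,X_i)}$. Centre $Y_i\mathbf 1\{V_i\le1\}$ and $Y_i\mathbf 1\{V_i>1\}$ conditionally on $X_i$, and call the results $\zeta_i'$ and $\zeta_i''$. Their sum is $Y_i-m(X_i)$.

Since $H_k\le\sqrt{H_n}$ for $k\ge n$,
$$
\mathbb E\max_{n\le k\le2n}\Big|\sum_{i\le k}\zeta_i''H_k(x,X_i)\Big|\le4n\,2^{a/p}\,\mathbb E\big[V_1\mathbf 1\{V_1>1\}\big].
$$

For the other part, write $H_k=\int_0^1\mathbf 1\{H_k>u\}\,du$ and condition on the $X_i$. For fixed $u$, the sets $\{i\le2n:H_k(x,X_i)>u\}$ decrease as $k$ runs from $n$ to $2n$. Rank the elements of the largest set so that each of these sets is an initial segment. Place $\zeta_i'$ at position $(i,\mathrm{rank}(i))$ of an array whose other entries are zero. Then $\sum_{i\le k}\zeta_i'\mathbf 1\{H_k(x,X_i)>u\}$ is a rectangular partial sum of the array. Jensen's inequality in $u$ and Wichura's inequality give
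$$
\mathbb E\max_{n\le k\le2n}\Big(\sum_{i\le k}\zeta_i'H_k(x,X_i)\Big)^2\le32n\,\mathbb E\big[\zeta_1'^2H_n(x,X_1)\big]\le32n\,2^{2a/p}\,\mathbb E\big[V_1^2\mathbf 1\{V_1\le1\}\big].
$$

Take $\alpha=\min(1-1/p,\,2/p-1)$. Then $\min(V_1,V_1^2)\le\Phi_\alpha(V_1^p)$, and $V_1^p\le2^{-a}|Y_1|^p\sqrt{H_n(x,X_1)}$. By Markov's inequality, for every $\varepsilon>0$,
$$
\mathbb P\Big(\max_{n\le k\le2n}\Big|\sum_{i\le k}(Y_i-m(X_i))H_k(x,X_i)\Big|>\varepsilon2^{a/p}\Big)\le C_\varepsilon\,n\,\mathbb E\,\Phi_\alpha\Big(2^{-a}|Y|^p\sqrt{H_n(x,X)}\Big).
$$
By Theorem 1 with $Z=|Y|^p$, these probabilities are summable over $a$ and $n\in T_a(x)$ for almost every $x$. Every large $k$ lies in some $I_a(x)$, and in $[n,2n]$ for some $n\in T_a(x)$. This proves (20).

**Necessity.** Suppose that $\mathrm{Ent}_h(|Y|^p)=\infty$. Choose $y_0>0$ with $\pi:=\mathbb P(|Y|\le y_0)\ge2/3$. Apply Lemma 3 to $e_a=e_a(|Y|^p)$, with $\varepsilon=1$ and $2^{a_0/p}\ge2y_0$. Let $\pi_a=\mathbb P(2^a\le|Y|^p<2^{a+1})$, so that $\sum_{a\in\mathcal A}\pi_a\le1/3$. Given $Y$, draw $X$ as follows:

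* from $\big(1-\sum_{a\in\mathcal A}\pi_a/\pi\big)\nu+\sum_{a\in\mathcal A}(\pi_a/\pi)\nu_a$, if $|Y|\le y_0$;
* from $\nu_a$, if $2^a\le|Y|^p<2^{a+1}$ with $a\in\mathcal A$;
* as the point $x_\dagger$ otherwise.

At every atom $z\in D$ of $\mu$, we have $\mathbb P(|Y|\le y_0\mid X=z)=1/2$. Outside $D\cup\{x_\dagger\}$, the measure $\mu$ is a multiple of $\nu$, with a factor in $[1/3,1]$. Apply Lemma 1(2) to the indicator of $D\cup\{x_\dagger\}$ and use (12). For $\nu$-almost every $x$, this gives $A_{n_a}(x)\le2^{a+1}$ for all large $a\in\mathcal A$. Fix such an $x$ at which (13) also holds.

Extend the sample to i.i.d. triples $(X_i,Y_i,Y_i^*)$, where $Y_i^*$ is a conditionally independent copy of $Y_i$ given $X_i$. By (13) and Lemma 4, almost surely there are infinitely many $a$ for which some $i\le n_a$ satisfies
$$
2^a\le|Y_i|^p<2^{a+1},\qquad|Y_i^*|\le y_0,\qquad H_{n_a}(x,X_i)\ge b .
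$$
Hence, almost surely, for infinitely many $a$,
$$
\max_{i\le n_a}|Y_i-Y_i^*|\,H_{n_a}(x,X_i)\ge b\,2^{a/p-1}. \tag{21}
$$

Condition on all the $X_i$ and all the $|Y_i-Y_i^*|$. The signs of the nonzero differences are then independent and fair. So for each $a$ satisfying (21), the event
$$
\Big|\sum_{i\le n_a}(Y_i-Y_i^*)H_{n_a}(x,X_i)\Big|\ge b\,2^{a/p-1}
$$
has conditional probability at least $1/2$. By the reverse Fatou lemma, it occurs infinitely often with probability at least $1/2$.

If (20) held at $x$, it would hold for both samples $(X_i,Y_i)$ and $(X_i,Y_i^*)$. The last sum would then be $o(2^{a/p})$ almost surely, which is a contradiction. Thus (20) fails at $\nu$-almost every $x$, and these points form a set of $\mu$-measure at least $1/3$. ∎
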